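# ASYMPTOTIC DISTRIBUTION FOR REGRESSION IN THE GAUSSIAN KERNEL HILBERT SPACE AT EVERY BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limit distribution of Gaussian kernel regression has been approached through periodic substitutes for the kernel. We treat the Gaussian kernel itself, with a fixed or shrinking bandwidth and a ridge parameter that may decrease at any speed. With one covariate, at every point of positive design density where the standard error tends to zero, the estimator is asymptotically normal and its equivalent kernel is the sinc function. In any dimension, we show that the hat matrix is close to a local projection for every arrangement of the design points. For any design density with bounded support and non-normal errors, the fitted values are then asymptotically normal at most points if and only if the degrees of freedom are $o(n)$. The distribution of the standardized errors across the design remains normal when the parameters are chosen from the data by an arbitrary rule within this range.

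**Key words and phrases:** Asymptotic normality, degrees of freedom, equivalent kernel, Gaussian reproducing kernel, post-selection inference.

## 1. Introduction

Ridge regression with the Gaussian kernel is a default method of nonlinear prediction. It is also the posterior mean of a Gaussian process, and users routinely read the posterior standard deviation as the standard error of a normal statistic. This paper studies when that reading is correct.

Consider the model
$$y_i=g_0(x_i)+\sigma(x_i)\epsilon_i,\qquad x_i\in\mathbb R^d,\quad i=1,\dots,n,\tag{1.1}$$
and the estimator
$$\hat g=\operatorname*{argmin}_{g\in\mathcal H_\omega}\Big\{\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\lambda\|g\|_\omega^2\Big\},\tag{1.2}$$
where $\mathcal H_\omega$ is the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel with bandwidth $\omega$.

Rates of convergence for (1.2) are given by Eberts and Steinwart (2013), Lin and Reimherr (2025) and Hou and Li (2026). For fixed $\omega$, Janz, Akhavan and Tsybakov (2026) found the order of its maximal degrees of freedom. Distribution theory is most complete for Sobolev kernels; see Silverman (1984), Shang and Cheng (2013) and Tuo and Zou (2024). The Gaussian approximations of Hable (2012) and Singh and Vijaykumar (2023) cover a fixed Gaussian kernel, but restrict how small $\lambda$ may be.

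The eigenfunctions of the Gaussian kernel on a bounded set are hard to control. Lin and Brown (2004) therefore studied a periodic version. Zeng and Xia (2019) introduced a symmetric periodic version and obtained asymptotic normality for it, after standardizing the kernel by the design density. Their work leaves open what the limit is for the kernel actually used, and which features of the substitute carry over. We answer these questions without using eigenfunctions.

1. For every design in a cube, the hat matrix is close to a projection whose entries are concentrated on neighboring points (Theorem 1).
2. For $d=1$, we find the equivalent kernel and the limit process at a fixed point, under a condition on the design at that point alone (Theorem 2). This also gives exact pointwise minimaxity (Theorem 5).
3. For any $d$ and any density with bounded support, we find the exact range of $(\omega,\lambda)$ in which the fitted values are asymptotically normal (Theorem 3).
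4. Across the design, the normal limit holds simultaneously over this range, and so survives data-driven tuning (Theorems 4 and 6).

For $d\ge2$ the conclusions hold outside a set of points of vanishing probability. We do not claim them at every prescribed point.

Sollich and Williams (2005) obtained the sinc kernel from a continuum approximation. The form of Theorem 2 is modeled on the universality theorems for orthogonal polynomials of Lubinsky (2012), Eichinger, Lukić and Simanek (2021) and Eichinger, Lukić and Woracek (2024). Those rest on the Christoffel–Darboux structure, which the penalty in (1.2) destroys. We use an inequality for Volterra operators in its place. Theorem 1 is an analog of the averaged Nevai condition for polynomials; see Breuer and Duits (2014). Pauwels, Bach and Vert (2018) describe the link between leverage scores and Christoffel functions.

Section 2 describes the space, and Section 3 the estimator and its hat matrix. Section 4 states the limit theorems. Section 5 treats efficiency and compares the Gaussian kernel with its periodic substitutes. All proofs are in the Supplementary Material that follows.

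## 2. Gaussian Kernel Hilbert Space

Let $K_\omega(x,y)=(2\pi\omega^2)^{-d/2}\exp\{-|x-y|^2/(2\omega^2)\}$. With $\mathcal F$ the unitary Fourier transform,
$$\|g\|_\omega^2=\int|\mathcal Fg(\xi)|^2e^{\omega^2|\xi|^2/2}\,d\xi .$$
An orthonormal basis of $\mathcal H_\omega$ is
$$e_\alpha(x)=(2\pi\omega^2)^{-d/4}e^{-|x|^2/(2\omega^2)}\frac{x^\alpha}{\omega^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d;\tag{2.1}$$
see Steinwart, Hush and Scovel (2006).

Throughout, $0<\omega\le1$, and bounded designs are placed in $I=[0,1]^d$. For bounded bandwidths both conventions are a choice of units. Put $L=\log(1/\lambda)$ and $R=\omega\sqrt L$, and define
$$N=\begin{cases}L/R,&R\le1,\\ L/\log(eR),&R\ge1,\end{cases}\qquad D=N^d.\tag{2.2}$$
We will see that $1/N$ is the spatial resolution of $\hat g$. The number $N$ increases as $\omega$ or $\lambda$ decreases, and $N\ge\sqrt L/\omega$.

## 3. The Method of Regularization with the Gaussian Kernel

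Let $\mu_n$ be the empirical distribution of the design, and $\|\cdot\|_n$ the norm of $L^2(\mu_n)$. Give $\mathcal H_\omega$ the equivalent norm $\|g\|_\lambda^2=\|g\|_n^2+\lambda\|g\|_\omega^2$, and let $W$ be the reproducing kernel for this norm. The normal equations give
$$\hat g(x)=\frac1n\sum_{i}W(x,x_i)y_i .$$
Write
$$v(x)=W(x,x)=\sup\{g(x)^2:\|g\|_\lambda\le1\}.$$
For constant $\sigma$, the usual posterior variance is $\sigma^2v(x)/n$.

With $G=(K_\omega(x_i,x_j)/n)$, the hat matrix is
$$S=S_{\omega,\lambda}=G(G+\lambda)^{-1}=(W(x_i,x_j)/n).$$
Its trace is the degrees of freedom. It satisfies $0\preceq S\preceq1$, and it increases in the order $\preceq$ as $\omega$ or $\lambda$ decreases.

**Theorem 1.** *For every $\kappa>0$ there are $H\ge1$ and $\eta,\lambda_0\in(0,1)$, depending only on $\kappa$ and $d$, such that the following hold for all $n$, all $x_1,\dots,x_n\in I$, all $\omega\le1$ and all $\lambda\le\lambda_0$.*

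(i) $\operatorname{tr}S\le C_dD$.

(ii) $\operatorname{tr}S_{(1-\eta)\omega,\lambda^{1+\eta}}-\operatorname{tr}S_{\omega,\lambda}\le\kappa D$.

(iii) $\displaystyle\sum_j\Big\{S_{jj}-\sum_{i:\,|x_i-x_j|_\infty\le H/N}S_{ij}^2\Big\}\le\kappa D$.

Each term in braces is nonnegative, because $S^2\preceq S$. Part (iii) thus says that the posterior variance and the sampling variance nearly agree, and that the latter comes from nearby observations.

## 4. Asymptotic Analysis

The $x_i$ are IID with law $\mu$, and $\mathbf X$ denotes the design.

**Assumption 1.a.** *$d=1$, and the distribution function of $\mu$ has a derivative $f(x_0)\in(0,\infty)$ at the point $x_0$.*

**Assumption 1.b.** *$\mu$ has a density $f$ that vanishes outside $I$.*

**Assumption 2.** *The $\epsilon_i$ are IID and independent of $\mathbf X$, with mean zero and variance one. The function $\sigma$ is continuous and bounded away from zero and infinity.*

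Assumption 1.a allows atoms and unbounded support. Assumption 1.b requires no continuity of $f$, no bounds on it, and no regularity of its support.

Let $g^\star=E(\hat g\mid\mathbf X)$ and
$$Z(x)=\frac{\hat g(x)-g^\star(x)}{\sigma(x)\sqrt{v(x)/n}} .$$

### 4.1. Asymptotic normality at a fixed point

Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

**Theorem 2.** *Suppose Assumptions 1.a and 2 hold. Let $\omega_n\le1$ and $\lambda_n\to0$ be any sequences for which $v(x_0)/n\to0$ in probability. Put $h=1/\{f(x_0)v(x_0)\}$. Then, in probability and locally uniformly in $(s,t)$,*
$$\frac{W(x_0+hs,x_0+ht)}{v(x_0)}\to\operatorname{sinc}(s-t).\tag{4.1}$$
*Moreover,*
$$\frac1n\sum_i\Big\{W(x_0,x_i)-\frac1{hf(x_0)}\operatorname{sinc}\frac{x_i-x_0}h\Big\}^2=o_p(v(x_0)).\tag{4.2}$$
*The finite-dimensional distributions of $t\mapsto Z(x_0+ht)$ converge to those of the centered Gaussian process with covariance $\operatorname{sinc}(s-t)$. In particular, $Z(x_0)\xrightarrow{d}N(0,1)$.*

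The condition on $v(x_0)$ says only that the reported standard error tends to zero.

### 4.2. Asymptotic normality in any dimension

For a sequence $\delta_n\to0$, let
$$\Theta_n=\{\theta=(\omega,\lambda):\ \omega\le1,\ \lambda\le\delta_n,\ D\le\delta_nn\}.$$

**Proposition 1.** *Suppose Assumption 1.b holds.*

(i) *The ratio $\operatorname{tr}S/\min(D,n)$ and its reciprocal are $O_p(1)$, uniformly in $\omega\le1$ and in all sufficiently small $\lambda$.*

(ii) *For every $\kappa>0$ there is an $M$ such that, for large $n$, the following has probability at least $1-\kappa$. For every $\theta\in\Theta_n$, we have $D/M\le v\le MD$ outside a set of measure at most $\kappa$ under both $\mu$ and $\mu_n$.*

Thus $D=o(n)$ is equivalent to $\operatorname{tr}S=o_p(n)$. Let
$$\Delta(x)=\sup_t|P\{Z(x)\le t\mid\mathbf X\}-\Phi(t)|.$$

**Theorem 3.** *Suppose Assumptions 1.b and 2 hold, $\omega_n\le1$ and $\lambda_n\to0$. If $\operatorname{tr}S=o_p(n)$, then*
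$$\int\Delta\,d\mu_n\to0\quad\text{and}\quad\int\Delta\,d\mu\to0\quad\text{in probability.}$$
*Conversely, if $\epsilon_1$ is not normal and $\int\Delta\,d\mu_n\to0$ in probability, then $\operatorname{tr}S=o_p(n)$.*

No condition is placed on the largest leverage, and the empirical covariance operator is not assumed to be close to its expectation.

### 4.3. Data-driven parameters

**Theorem 4.** *Suppose Assumptions 1.b and 2 hold and $E\epsilon_1^4<\infty$. For every $\delta_n\to0$, and for both $\nu=\mu_n$ and $\nu=\mu$,*
$$\sup_{\theta\in\Theta_n}\ \sup_t\big|\nu\{x:Z_\theta(x)\le t\}-\Phi(t)\big|\to0\quad\text{in probability.}$$

Let $(\hat\omega,\hat\lambda)$ be any function of the data such that $\hat\omega\le1$, $\hat\lambda=o_p(1)$ and $\operatorname{tr}S_{\hat\omega,\hat\lambda}=o_p(n)$. By Proposition 1, it lies in $\Theta_n$ with probability tending to one, for some $\delta_n\to0$. Hence the intervals
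$$\hat g(x)\pm z_{\alpha/2}\,\sigma(x)\sqrt{v(x)/n}\tag{4.3}$$
contain the noiseless fit $g^\star_{\hat\theta}(x)$ on a fraction $1-\alpha+o_p(1)$ of the points. This is coverage across the function in the sense of Wahba (1983) and Nychka (1988), and it needs no correction for selection.

## 5. Estimation Efficiency and Comparison with Periodic Kernels

We now center the estimator at the true function.

**Theorem 5.** *Suppose Assumptions 1.a and 2 hold, $\omega$ is fixed and $\lambda\asymp1/n$. For every $g_0\in\mathcal H_\omega$,*
$$\frac{\hat g(x_0)-g_0(x_0)}{\sigma(x_0)\sqrt{v(x_0)/n}}\xrightarrow{d}N(0,1).$$
*Suppose also that the errors are normal, and consider the mean squared error at $x_0$, given $\mathbf X$, over any ball $\|g_0\|_\omega\le B$ with $B>0$. The maximal risk of $\hat g$ and the minimax risk over all estimators are both $\{1+o_p(1)\}\sigma^2(x_0)v(x_0)/n$.*

**Theorem 6.** *Fix $c,C>0$. Theorem 4 remains true with $g_0$ in place of $g^\star$ in each of the following cases.*

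(a) *$g_0\in\mathcal H_{\omega_0}$, and $\Theta_n$ is restricted by $\omega\le\omega_0$ and $\lambda\le C/n$.*

(b) *$f$ is bounded, $g_0$ is in the Sobolev space $H^s(\mathbb R^d)$ for some $s>0$, and $\Theta_n$ is restricted by $\lambda\le C/n$ and $D\ge cn^{d/(2s+d)}$.*

At the lower end of the range in (b), the intervals (4.3) have length of order $n^{-s/(2s+d)}$ at most points. Some restriction on the tuning is needed to cover $g_0$, since a selection rule may oversmooth; compare Hadji and Szabó (2021).

**Example 1** ($d=1$ and $\omega\sqrt L\le1$). The variance at most points has order $\sqrt L/(n\omega)$. This is the order that Zeng and Xia (2019) obtain for the periodic kernels.

**Example 2** ($d=1$, $\omega$ fixed and $L\asymp\log n$). The variance at most points has order $\log n/(n\log\log n)$. For the symmetric periodic kernel it has order $\sqrt{\log n}/n$. Standard errors borrowed from the periodic theory are therefore too small by a diverging factor.

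So the periodic substitutes predict the normal limit correctly, but not always its scale. The computable quantity $v(x)$ supplies the scale in every regime.

## Supplementary Material: Proofs

We complexify $\mathcal H_\omega$ when convenient. In S1 and S2, $\lambda$ is below a threshold depending only on $d$ and on constants already fixed. Terms $o(\cdot)$ there refer to $\lambda\to0$, uniformly in $\omega$, $n$ and the design.

### S1. Two approximation lemmas

Let $\rho=\min(1,R)$. Then $N\rho=L/\log\{e\max(1,R)\}\to\infty$ and $\omega^{-d}\le D$. Partition $I$ into congruent cubes $Q$ of side $\rho'\in[\rho/2,\rho]$, and let $Q^*$ be the concentric cube of side $4\rho$.

Let $T_Qg$ be the Taylor polynomial of $g$ at the center of $Q$, of degree less than $k_0=\lceil AN\rho\rceil$ in each variable. Let $Tg$ equal $T_Qg$ on $Q$. The range of $T$ has dimension $O(D)$.

**Lemma 1.** *For a constant $A=A(d)$,*
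$$\sum_Q|Q|\sup_{Q^*}|g-T_Qg|^2\le\lambda^4\|g\|_\omega^2,\qquad\text{and hence}\qquad\sup_{Q^*}|g-T_Qg|^2\le D\lambda^4\|g\|_\omega^2 .$$
*If $0<\beta<1$ and $\mathcal Fg$ vanishes for $|\xi_1|>\beta\sqrt L/\omega$, the same bounds hold with $k_0$ replaced by $\lceil AL/\log(1/\beta)\rceil$ in the first variable.*

*Proof.* Take radii $r_l=2eR$, except that $r_1=2eR/\beta$ in the second case. By Plancherel's theorem,
$$\int|g(x+iy)|^2dx\le e^{CL}\|g\|_\omega^2\qquad\text{whenever all }|y_l|\le2r_l,$$
with $C=C(d)$. Let $M_Q$ be the maximum of $|g|$ on the polydisc with radii $r_l$ about the center of $Q$. By the mean value inequality, $M_Q^2$ is at most $\prod_l(\pi r_l^2)^{-1}$ times the integral of $|g|^2$ over the doubled polydisc. At most $\prod_l(5r_l/\rho')$ doubled polydiscs overlap. Therefore $\sum_Q|Q|M_Q^2\le Ce^{CL}\|g\|^2_\omega$.

By Cauchy's estimate, the Taylor term of index $\alpha$ is at most $M_Q\prod_l(2\rho/r_l)^{\alpha_l}$ on $Q^*$. Here $2\rho/r_l=e^{-L/(N\rho)}\le1/e$, with an extra factor $\beta$ for $l=1$ in the second case. The omitted terms sum to at most $CM_Qe^{-AL}$. Take $A$ large, and note that $1/|Q|\le D$. ∎

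The next lemma uses the familiar superoscillation effect.

**Lemma 2.** *Let $0<\gamma<1$, $\beta=\gamma/(18d)$ and $p\ge0$.*

(a) *For each $b\in[-\beta N,\beta N]^d$ there is a finite sum $\varphi_b(x)=\sum_lc_le^{i\zeta_l\cdot x}$ with*
$$|\zeta_l|\le\gamma\sqrt L/\omega,\qquad\sum_l|c_l|\le\lambda^{-\gamma},\qquad\sup_I|\varphi_b-e^{ib\cdot x}|\le Ce^{-\beta N}.$$

(b) *If $F\in L^2$ has spectrum in $[-\beta N,\beta N]^d$, there is a $g$ with $\|g\|_\omega^2\le\lambda^{-5\gamma}\|F\|_2^2$ and $\sup_I|g-F|\le N^{-p}\|F\|_2$.*

*Proof.* If $\sqrt d\beta N\le\gamma\sqrt L/\omega$, take $\varphi_b=e^{ib\cdot x}$ and $g=F$. Otherwise $R>1$, so $N\le L$ and $(eR)^{-N}=\lambda$. Put $k=\lceil8\beta N\rceil\le9\beta N$ and $a=\gamma\sqrt L/(d\omega k)$. Then $1/R\le a\le1/8$.

In one variable, $e^{ibx}=(1+u)^{b/a}$ with $u=e^{iax}-1$, and $|u|\le a$ on $[0,1]$. On the circle $|u|=3a$ we have $|(1+u)^{b/a}|\le e^{6\beta N}$. So the coefficient of $u^j$ is at most $e^{6\beta N}(3a)^{-j}$ in modulus. Keep the terms $j<k$. The error is at most $2e^{-\beta N}$, and the frequencies are at most $ka$. The moduli of the coefficients of the exponentials sum to at most
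$$ke^kR^k\le(eR)^{2k}\le\lambda^{-18\beta}.$$
The product over the $d$ coordinates proves (a).

For (b), fix a smooth compactly supported function equal to one on $I$. Obtain $\chi$ from it by deleting all frequencies beyond $\gamma\sqrt L/\omega\ge\gamma\sqrt N$. Then $\sup_I|\chi-1|$ decays faster than every power of $N$. Put
$$g=(2\pi)^{-d/2}\chi\int\mathcal FF(b)\,\varphi_b\,db.$$
Its spectrum lies in $|\xi|\le2\gamma\sqrt L/\omega$, and $\|g\|_2\le C\lambda^{-\gamma}\|\mathcal FF\|_1$. Since $\|\mathcal FF\|_1\le N^{d/2}\|F\|_2$ and $N\le L$, both bounds follow. If $F$ is real, take the real part of $g$. ∎

### S2. Proof of Theorem 1

For $B\succeq0$, let $\Psi(B)=\operatorname{tr}B(1+B)^{-1}$. This functional is monotone and subadditive, and $\Psi(B)\le\min(\operatorname{rank}B,\operatorname{tr}B)$. Also $\Psi(\Lambda B\Lambda^*)\le\Psi(B)$ if $\|\Lambda\|\le1$. Let $Jg=n^{-1/2}(g(x_i))_i$, so that $G=JJ^*$ and $\operatorname{tr}S=\Psi(G/\lambda)$.

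**Step 1: part (i).** By Lemma 1, $J$ is the sum of an operator of rank $O(D)$ and an operator of squared Hilbert–Schmidt norm at most $D\lambda^4$. Hence $\Psi(G/\lambda)\le CD+2D\lambda^3$.

**Step 2: few eigenvalues of $G$ lie near $\lambda$.** We show that, for some $\eta=\eta(\kappa,d)\in(0,1)$,
$$\Psi(G/\lambda^{1+\eta})-\Psi(G/\lambda^{1-\eta})\le\kappa D.\tag{S.1}$$
By the properties of $\Psi$, it suffices to find a diagonal contraction $\Lambda$ and a matrix $E\succeq0$ with
$$G\preceq\lambda^{2\eta}\Lambda G\Lambda+E,\qquad\Psi(E/\lambda^2)\le\kappa D.\tag{S.2}$$
Beckermann and Townsend (2017) use related singular value inequalities for structured matrices. We obtain (S.2) by division with remainder, in two cases.

*Large $R$.* Fix a small $\beta>0$, and choose $R_0\ge1$ so that $\beta R/\log(eR)\ge e^2$ for $R\ge R_0$. For such $R$ and every integer $k\ge\beta N$,
$$(\omega^{2k}k!)^{-1}\le\{e/(\omega^2k)\}^k\le(eR)^{-k}=\lambda^{k/N}.\tag{S.3}$$
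Expand $K_\omega=\sum_\alpha e_\alpha\otimes e_\alpha$ and take $k=\lceil\beta N\rceil$. Split the indices into three groups.

If $\alpha_1\ge k$, then $e_\alpha=c_\alpha x_1^ke_{\alpha-(k,0,\dots,0)}$ with $c_\alpha^2\le\lambda^\beta$. These terms contribute at most $\lambda^\beta\Lambda G\Lambda$, where $\Lambda=\operatorname{diag}(x_{i1}^k)$.

The terms with $\alpha_1<k$ and all $\alpha_l<3N$ contribute a matrix of rank at most $C\beta D$.

Finally, $(2\pi\omega^2)^{d/2}e_\alpha(x)^2$ is a product of Poisson probabilities with means at most $\omega^{-2}$. A Poisson variable with mean $a$ is at least $k$ with probability at most $a^k/k!$. By (S.3), the remaining terms have trace at most $dD\lambda^3$. This proves (S.2) if $\beta$ is small.

*The case $R\le R_0$.* Choose a new $\beta$ and put $a=\beta\sqrt L/\omega$. Given $g$, define $q$ by
$$\mathcal Fq(\xi)=2\sum_{j\ge0}(-1)^j\,\mathcal Fg\big(\xi_1+(2j+1)a\operatorname{sgn}\xi_1,\ \xi_2,\dots,\xi_d\big).$$
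The $j$th shift increases $|\xi|^2$ by at least $(2j+1)^2a^2$. So $\|q\|_\omega\le3\lambda^{\beta^2/4}\|g\|_\omega$.

By telescoping, $r=g-\cos(ax_1)q$ has spectrum in the slab $|\xi_1|\le a$. For $\xi$ in the slab, a shift of $\xi_1$ lowers $|\xi|^2$ by at most $a^2$. Hence
$$\|r\|_\omega\le\|g\|_\omega+\lambda^{-\beta^2/4}\|q\|_\omega\le4\|g\|_\omega.$$
Write $J'g=Jr$ and $\Lambda=\operatorname{diag}(\cos ax_{i1})$. Then
$$G\preceq18\lambda^{\beta^2/2}\Lambda G\Lambda+2J'J'^*.$$
By the second part of Lemma 1, $J'$ is within squared Hilbert–Schmidt distance $16D\lambda^4$ of an operator of rank at most $CD\log(eR_0)/\log(1/\beta)$. A small $\beta$ gives (S.2). The smaller of the two values of $\eta$ gives (S.1).

**Step 3: part (ii).** Let $\omega'=(1-\eta')\omega$ with $0\le\eta'\le1/2$. Split the Fourier integral of $K_{\omega'}$ at $|\xi|=8\sqrt L/\omega$. The corresponding Gram matrices satisfy
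$$G_{\omega'}=G_{\rm lo}+G_{\rm hi},\qquad G_{\rm lo}\preceq\lambda^{-64\eta'}G,\qquad\operatorname{tr}G_{\rm hi}\le CD\lambda^4.$$
Hence $\Psi(G_{\omega'}/\lambda^{1+\eta'})\le\Psi(G/\lambda^{1+65\eta'})+o(D)$. Apply (S.1) with $\kappa/2$, and take $\eta'=\eta/65$.

**Step 4: part (iii).** Take $\eta$ from (S.1). Put $S_-=S_{\omega,\lambda^{1-\eta}}$ and $\gamma=\eta/12$. With $\beta$ and $b$ as in Lemma 2, let
$$\Lambda=\operatorname{diag}(\varphi_b(x_j)),\qquad U=\operatorname{diag}(e^{ib\cdot x_j}).$$
If $g$ has spectrum in $|\xi|\le8\sqrt L/\omega$, then $\|\varphi_bg\|_\omega^2\le\lambda^{-11\gamma}\|g\|_\omega^2$. The splitting of Step 3, with $\eta'=0$, gives
$$\Lambda G\Lambda^*\preceq\lambda^{-11\gamma}G+\Lambda G_{\rm hi}\Lambda^* .$$
Now $S_-\preceq\lambda^{\eta-1}G$ and $(1-S)G=\lambda S$. Therefore
$$\operatorname{tr}\{(1-S)\Lambda S_-\Lambda^*\}\le\lambda^\gamma\operatorname{tr}S+CD\lambda^3=o(D).$$
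Replacing $\Lambda$ by $U$ costs $o(D)$, by Lemma 2(a). Replacing $S_-$ by $S$ then costs at most $\kappa D$, by (S.1). Thus
$$\operatorname{tr}S-\sum_{i,j}S_{ij}^2\cos\{b\cdot(x_i-x_j)\}=\operatorname{tr}\{(1-S)USU^*\}\le2\kappa D.$$
Average over $b\in[-\beta N,\beta N]^d$, and put $H=2/\beta$. The average of the cosine is at most $1/2$ when $|x_i-x_j|_\infty>H/N$. The sum of $S_{ij}^2$ over these distant pairs is at most the left side of (iii). So that left side is at most $4\kappa D$. Since $\kappa$ is arbitrary, the theorem follows. ∎

### S3. Proof of Theorem 2

Let $\|\cdot\|_{(p)}$ denote the Schatten norm. We use four classical results. In the first two, $V$ is a compact operator with spectrum $\{0\}$.

- *Matsaev:* $\|V\|_{(4)}\le C\|V-V^*\|_{(4)}$, with $C$ absolute (Gohberg and Krein (1970), Chapter III).
- *Carleman:* $\|(1-V)^{-1}\|\le\exp\{(1+\|V\|_{(2)}^2)/2\}$ (Dunford and Schwartz (1963), Section XI.6).
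- *Krein:* an entire function of bounded type in both the upper and the lower half-plane has exponential type (Levin (1996)). Bounded type means a ratio of bounded analytic functions.
- *Titchmarsh:* if $\phi,\psi\in L^1(0,b)$, $\phi*\psi=0$ on $(0,b)$ and $0\in\operatorname{supp}\phi$, then $\psi=0$ on $(0,b)$ (Levin (1996)).

Take $x_0=0$. Write $v=v(0)$, $f_0=f(0)$ and $m=\sup_{r>0}\mu_n[-r,r]/r$. Define $\nu_n(B)=\mu_n(hB)/(f_0h)$.

**Step 1: the design.** Along nested intervals, the ratio $\mu_n/\mu$ is a reverse martingale. Doob's inequality gives $m=O_p(1)$, and also
$$P\Big\{\sup_{r:\,n\mu(0,r]\ge M}\Big|\frac{\mu_n(0,r]}{\mu(0,r]}-1\Big|>\kappa\Big\}\le\frac1{M\kappa^2}.$$
The same bound holds to the left of zero.

Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and spectrum in $[-1,1]$. The test function $\psi(t\sqrt L/\omega)$ shows that $v\ge c\sqrt L/\{\omega(1+m)\}$. So $h/\omega\to0$ in probability, while $nh\to\infty$ by hypothesis. It follows that $\nu_n$ converges vaguely to Lebesgue measure, in probability.

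It is therefore enough to treat a deterministic sequence of designs along which these limits hold and $m$ is bounded. We will use the bound $\int_{|t|>r}t^{-2}d\mu_n\le2m/r$.

**Step 2: a growth bound.** Let $\chi(t)=e^{-t^2/(2\omega^2)}$ and
$$Vg(t)=\{g(t)-g(0)\chi(t)\}/t .$$
In the basis (2.1), $Ve_0=0$ and $Ve_k=e_{k-1}/(\omega\sqrt k)$. Thus $V$ is compact with spectrum $\{0\}$. For the norm $\|\cdot\|_\omega$, it has operator norm $1/\omega$ and fourth Schatten norm $C/\omega$.

From now on, adjoints and operator norms refer to $\|\cdot\|_\lambda$. The two norms are equivalent, so $\|V\|_{(4)}<\infty$. Let $\ell(g)=\langle Vg,\chi\rangle_n$. Since $g=tVg+g(0)\chi$,
$$\langle(V-V^*)g,u\rangle_\lambda=\ell(g)\overline{u(0)}-g(0)\overline{\ell(u)}+\lambda\{\langle Vg,u\rangle_\omega-\langle g,Vu\rangle_\omega\}.$$
Because $\lambda\|g\|_\omega^2\le\|g\|_\lambda^2$, the last term defines an operator of fourth Schatten norm at most $C/\omega$.

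Let $\Pi g=g-g(0)W(\cdot,0)/v$, the orthogonal projection onto $\{g:g(0)=0\}$. The functional $\ell-\ell\circ\Pi$ is a real multiple of evaluation at zero. So $\ell$ may be replaced by $\ell\circ\Pi$ in the display. If $g(0)=0$, then $Vg=g/t$, and splitting at $|t|=r$ gives
$$|\ell(g)|\le\big(\|V\|\sqrt{mr}+\sqrt{2m/r}\big)\|g\|_\lambda .$$
Take $r=1/\|V\|$. Evaluation at zero has norm $\sqrt v$, so Matsaev's inequality yields $\|V\|_{(4)}\le C/\omega+C(mv\|V\|_{(4)})^{1/2}$. That is,
$$\|V\|_{(4)}\le C(\omega^{-1}+mv)=O(1/h).\tag{S.4}$$

Write $(1-zV)^{-1}=(1+zV)(1-z^2V^2)^{-1}$ and apply Carleman's inequality. By (S.4), the operators $(1-zhV)^{-1}$ are uniformly bounded for $z$ in any compact subset of $\mathbb C$. The Taylor coefficients of $g/\chi$ are $(V^kg)(0)$, so
$$g(z)=\chi(z)\,\{(1-zV)^{-1}g\}(0).$$
Hence the functions $\tilde g(z)=g(hz)/\sqrt v$ with $\|g\|_\lambda\le1$ are locally uniformly bounded on $\mathbb C$. Note that $\int|\tilde g|^2d\nu_n=\|g\|_n^2$.

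**Step 3: the limit space.** By Montel's theorem, the kernels $k_n(z,w)=W(hz,hw)/v$ converge locally uniformly along a subsequence. The limit $k$ has $k(0,0)=1$. Its RKHS $\mathcal E$ consists of entire functions and is invariant under $F\mapsto\overline{F(\bar z)}$.

We need two standard consequences of the convergence of kernels.

- Every $F\in\mathcal E$ is a locally uniform limit of functions $\tilde g_n$ with $\|g_n\|_\lambda\to\|F\|_{\mathcal E}$. This follows by approximating $F$ with finite combinations of the $k(\cdot,w)$.
- Every locally uniform limit $F$ of a bounded sequence lies in $\mathcal E$, with $\|F\|_{\mathcal E}\le\liminf\|g_n\|_\lambda$. This holds because $\|g_n\|_\lambda^2k_n-\tilde g_n\otimes\overline{\tilde g_n}$ is positive semidefinite.

The first gives $\|F\|_{L^2(\mathbb R)}\le\|F\|_{\mathcal E}$.

Write $V_wF(t)=\{F(t)-F(w)\}/(t-w)$. If $g_n$ is bounded and $\tilde g_n\to F$, then the rescaled versions of $hVg_n$ converge to $V_0F$. Their penalty terms are $O(h^2/\omega^2)$, which tends to zero. Their squared $L^2(\nu_n)$ norms on $|t|>r$ are $O(1/r)$ for $r\ge1$. Therefore $\|hVg_n\|_\lambda\to\|V_0F\|_{L^2}$, and so
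$$V_0F\in\mathcal E,\qquad\|V_0F\|_{\mathcal E}=\|V_0F\|_{L^2}.$$
Let $\mathcal E_0$ be the closure of $V_0\mathcal E$ in $\mathcal E$. It is a closed subspace of $L^2(\mathbb R)$ with the same norm. It is a proper subspace, since its members are continuous.

Any limit point $F_1\in\mathcal E$ of the rescaled $(1-whV)^{-1}g_n$ satisfies $F_1-wV_0F_1=F$. Solving this equation gives $V_0F_1=V_wF$. Thus $V_w\mathcal E\subset\mathcal E_0$ for all $w\in\mathbb C$.

**Step 4: identification.** This step follows the theory of de Branges (1968). The orthogonal complement of $\mathcal E_0$ in $L^2$ is spanned by real functions. Let $u\ne0$ be one of them. For $F\in\mathcal E$ and nonreal $w$, the relation $\langle V_wF,u\rangle=0$ reads
$$F(w)\int\frac{u(t)}{t-w}\,dt=\int\frac{F(t)u(t)}{t-w}\,dt .$$
Both integrals have bounded type in each half-plane, and the first vanishes identically in neither. By the theorems of Krein and Paley–Wiener, $\phi=\mathcal FF$ has compact support.

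Next use the identity
$$\frac{e^{i\tau t}-e^{i\tau w}}{t-w}=i\int_0^\tau e^{i\xi t}e^{i(\tau-\xi)w}\,d\xi$$
in $\langle V_wF,u\rangle=0$. Uniqueness of the Fourier transform in $w$ gives
$$\int_0^\infty\phi(\xi+y)\overline{\mathcal Fu(\xi)}\,d\xi=0\qquad(y>0).$$
If $b=\sup\operatorname{supp}\phi>0$, Titchmarsh's theorem applied to $\phi(b-\cdot)$ shows that $\mathcal Fu=0$ on $(0,b)$. Since $u$ is real, $\mathcal Fu=0$ on $(-b,b)$.

Let $a$ be the supremum of $b$ over $F\in\mathcal E$. It is finite because $u\neq0$, and positive by conjugation invariance. Let $PW_a$ be the space of $L^2$ functions with spectrum in $[-a,a]$. We have shown that
$$PW_a\subset\mathcal E_0\subset\mathcal E\subset PW_a .$$
So $\mathcal E=PW_a$ with the $L^2$ norm, and $k(s,t)=\sin\{a(s-t)\}/\{\pi(s-t)\}$. Since $k(0,0)=1$, we get $a=\pi$. All subsequential limits agree, which proves (4.1).

**Step 5: the limit distribution.** For real $t$, we have $\int k_n(t,\cdot)^2d\nu_n\le k_n(t,t)\to1$. Since $\int\operatorname{sinc}^2=1$, bounded intervals already account for the whole of this bound. Thus
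$$\int k_n(t,\cdot)^2d\nu_n\to1,\qquad\lim_{r\to\infty}\limsup_n\int_{|s|>r}k_n(t,s)^2\,d\nu_n(s)=0.\tag{S.5}$$
Together with (4.1) and the tail bound in Step 1, this gives (4.2).

The coefficient of $\epsilon_i$ in $Z(ht)$ is
$$\{1+o(1)\}\sqrt{v/n}\;k_n(t,x_i/h)\,\sigma(x_i)/\sigma(0).$$
By (4.1) and (S.5), the largest coefficient tends to zero. The covariance of $Z(hs)$ and $Z(ht)$ tends to $\int\operatorname{sinc}(s-y)\operatorname{sinc}(t-y)\,dy=\operatorname{sinc}(s-t)$. The Lindeberg–Feller theorem completes the proof. ∎

### S4. Proofs of Proposition 1 and Theorem 3

Take a partition of $I$ into $q^d$ congruent cubes and an integer $k\ge1$ with $(qk)^d\le C\delta_nn$. Consider the linear space spanned by $g_0$, the piecewise polynomials of degree less than $2k$ in each variable, and their products with $\sigma^2$. Let $\mathcal C_n$ consist of all Boolean combinations of two sets $\{u>0\}$ and $\{u'>0\}$, with $u,u'$ in one such space.

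**Lemma 3.** $\sup_{B\in\mathcal C_n}|\mu_n(B)-\mu(B)|=o_p(1)$.

*Proof.* For fixed $q$, the class has VC dimension $O(\delta_nn)$. The expected supremum is therefore $O(\sqrt{\delta_n})$; see van der Vaart and Wellner (1996), Sections 2.6 and 2.14. There are $O(n)$ values of $q$. Apply the bounded differences inequality and a union bound. ∎

The next lemma says that polynomials rarely have narrow spikes. The coordinatewise argument follows an idea of Donnelly and Fefferman (1988).

**Lemma 4.** *Let $p\ge0$ be a nonzero polynomial of degree at most $k$ in each variable. For $h>0$ and a cube $Q$ of side $\rho'$,*
$$\int_Q\Big\{\sup_{|y-x|_\infty\le h}\log p(y)-\max_{\tau\in\{\pm1\}^d}\log p(x+h\tau)\Big\}dx\le C_d\,kh\,\rho'^{\,d-1}.$$

*Proof.* For $z\in\mathbb C$, let $b_z(t)\ge0$ be the largest excess of $\log|\cdot-z|$ over its chord on $[t-h,t+h]$. If $|t-z|\ge2h$, then $b_z(t)\le Ch^2/|t-z|^2$. Otherwise $b_z(t)\le\sum_\pm\log(3h/|t\pm h-z|)$. So $\int b_z\le Ch$. Summing over roots, every univariate polynomial $P$ of degree at most $k$ satisfies
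$$\sup_{|y-t|\le h}\log|P(y)|\le\max_\pm\log|P(t\pm h)|+b(t),\qquad b\ge0,\quad\int b\le Ckh.$$
For an integer $r$, put $p_0=p^r$. Let $p_l$ be the moving average of $p_{l-1}$ over $[-h,h]$ in coordinate $l$. Each $p_l$ has degree at most $rk$ in each variable. Apply the univariate inequality once in each coordinate. It bounds $\log p_d(x)-r\max_\tau\log p(x+h\tau)$ by a nonnegative function whose integral over $Q$ is at most $C_drkh\rho'^{\,d-1}$. As $r\to\infty$, $p_d^{1/r}$ tends to the local supremum of $p$. Divide by $r$ and apply Fatou's lemma to the positive parts. ∎

**A lower bound for $v$.** Let
$$m_j=\sup_{r>0}\frac{\#\{i\ne j:|x_i-x_j|_\infty\le r\}}{nr^d}.$$
Given the other points, the positions of $x_j$ with $m_j>t$ have volume at most $C/t$, by the Hardy–Littlewood inequality for measures. Since $\mu$ has a density,
$$\sup_nP(m_1>t)\to0\qquad(t\to\infty).\tag{S.6}$$
Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and spectrum in $[-1,1]^d$. Apply Lemma 2(b), with $\gamma=1/5$ and $p=0$, to $F=\psi(\beta N(\cdot-x_j))$. This gives a function with $g(x_j)\ge1/2$ and $\|g\|_\lambda^2\le C\{1/n+(1+m_j)/D\}$. Hence
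$$S_{jj}\ge\frac{c\min(1,D/n)}{1+m_j}.\tag{S.7}$$
Together with (S.6) and Theorem 1(i), this proves Proposition 1(i).

**Passing from $\mu_n$ to $\mu$.** Since $\int v\,d\mu_n=\operatorname{tr}S$, we have $\mu_n\{v>MD\}\le C/M$. With (S.7), this proves Proposition 1(ii) for $\mu_n$.

Let $p_Q(y)=\sup\{(T_Qg)(y)^2:\|g\|_\lambda\le1\}$, and let $p$ equal $p_Q$ on $Q$. Each $p_Q$ is a sum of squares of polynomials, and has degree less than $2k_0$ in each variable. By Lemma 1,
$$|\sqrt{p_Q}-\sqrt v|\le\lambda^{3/2}\sqrt D\quad\text{on }Q^*.\tag{S.8}$$
The level sets of $p$ belong to $\mathcal C_n$. Lemma 3 now gives Proposition 1(ii) for $\mu$, and in particular $\mu\{v>4MD\}\le C/M+o_p(1)$ uniformly on $\Theta_n$. ∎

**A local upper bound.** Fix $H\ge1$ and $\kappa>0$. We claim that for some $M$, with probability tending to one, every $\theta\in\Theta_n$ satisfies
$$\mu_n\Big\{x:\sup_{|y-x|_\infty\le H/N}v(y)>MD\Big\}\le\kappa.\tag{S.9}$$
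Put $h=2H/N$, so that $h/\rho\to0$ uniformly. Translation is continuous in $L^1$. Hence, for each vertex $\tau$,
$$\mu\{x:v(x+h\tau)>4M'D\}\le C/M'+o_p(1).$$
Apply Lemma 4 to each $p_Q$ and sum over $Q$. The total is at most $Ck_0h/\rho'\le CH$. So the integrand exceeds $t$ only on a set of volume at most $CH/t$, which has small $\mu$-measure when $t$ is large. By (S.8), for large $M$ the set
$$B=\Big\{x:\sup_{|y-x|_\infty\le h}v(y)>MD\Big\}$$
has $\mu(B)\le\kappa/2+o_p(1)$.

Partition $I$ into $\lceil N/H\rceil^d$ cells. Every cell that meets the set in (S.9) lies in $B$. The union of these cells belongs to $\mathcal C_n$, and Lemma 3 proves (S.9).

Now write $Z(x_j)=\sum_ia_{ji}\epsilon_i$, where $a_{ji}=S_{ij}\sigma(x_i)/\{\sigma(x_j)\sqrt{S_{jj}}\}$.

**Lemma 5.** *For every $\kappa>0$, the proportion of $j$ with $|\sum_ia_{ji}^2-1|>\kappa$ or $\max_i|a_{ji}|>\kappa$ is $o_p(1)$, uniformly on $\Theta_n$.*

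*Proof.* By (S.6), we may discard the indices with $m_j>t$, for a large fixed $t$. The others have $S_{jj}\ge cD/\{n(1+t)\}$. Fix $\kappa'>0$, and apply Theorem 1(iii) with a tolerance that is small compared with $\kappa'/(1+t)$. By Markov's inequality, all but an arbitrarily small proportion of these indices satisfy
$$\sum_{i:\,|x_i-x_j|_\infty\le H/N}S_{ij}^2\ge(1-\kappa')S_{jj}.$$
The distant terms then sum to at most $\kappa'S_{jj}$. Since $H/N\to0$ and $\sigma$ is uniformly continuous on $I$, this controls $\sum_ia_{ji}^2$ and the distant coefficients.

By (S.9), after another small proportion is discarded, the nearby terms satisfy $S_{ij}^2/S_{jj}\le S_{ii}\le MD/n\le M\delta_n$. ∎

**Proof of Theorem 3.** If $\operatorname{tr}S=o_p(n)$, then $D=o(n)$, so Lemma 5 applies. The Lindeberg–Feller theorem gives $\int\Delta\,d\mu_n=o_p(1)$.

For $\mu$, add an independent point $x_{n+1}$. Let $S'$ and $a'_{ji}$ refer to the enlarged design, with ridge parameter $n\lambda/(n+1)$. The Sherman–Morrison formula gives
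$$S'_{n+1,i}=\frac{W(x_{n+1},x_i)}{n+v(x_{n+1})},\qquad i\le n+1 .$$
So the coefficients of $Z(x_{n+1})$ are $a'_{n+1,i}\{1-(a'_{n+1,n+1})^2\}^{-1/2}$ for $i\le n$. By Lemma 5 and exchangeability, $E\Delta(x_{n+1})\to0$.

Conversely, suppose $\operatorname{tr}S\ge2cn$. Then at least $cn$ indices have $S_{jj}\ge c$. For these, $Z(x_j)$ is $\sqrt{S_{jj}}\,\epsilon_j$ plus an independent centered variable of bounded variance. If $\Delta(x_j)$ could be arbitrarily small, a weak limit would exhibit a nonzero multiple of $\epsilon_1$ as an independent summand of a normal variable. By Cramér's decomposition theorem, $\epsilon_1$ would be normal. Hence, for non-normal errors, $\int\Delta\,d\mu_n$ is bounded below on the event $\operatorname{tr}S\ge2cn$. ∎

### S5. Proof of Theorem 4

For $\nu=\mu_n$, it suffices to show that $\int u(Z_\theta)\,d\mu_n\to\int u\,d\Phi$ in probability, uniformly on $\Theta_n$, for each $u\in C_c^\infty(\mathbb R)$. Fix $t$ and put
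$$\bar u_\theta=\frac1n\sum_{j:\,m_j\le t}u(Z_\theta(x_j)).$$
By (S.6) and Lemma 5, it remains to prove that $\sup_{\Theta_n}|\bar u_\theta-E(\bar u_\theta\mid\mathbf X)|=o_p(1)$. Constants may now depend on $t$ and $u$.

**Step 1: one value of $\theta$.** Regard $\bar u_\theta$ as a function of the errors. By (S.7) and $S^2\preceq S\preceq1$,
$$|\nabla\bar u_\theta|^2\le C/D,\qquad|\partial_i^2\bar u_\theta|\le CS_{ii}/D .$$
The Efron–Stein inequality bounds the conditional variance by $\sum_iE\{(\bar u_\theta-\bar u_\theta|_{\epsilon_i=0})^2\mid\mathbf X\}$. Expand each difference about $\epsilon_i=0$. The first derivative there is independent of $\epsilon_i$, and differs from $\partial_i\bar u_\theta$ by at most $CS_{ii}|\epsilon_i|/D$. Since $E\epsilon_i^4<\infty$,
$$\operatorname{var}(\bar u_\theta\mid\mathbf X)\le C/D+C\sum_iS_{ii}^2/D^2\le C/D.\tag{S.10}$$

**Step 2: a grid.** Fix $\kappa\in(0,1)$ and take $\eta$ from Theorem 1. Consider the grid $\omega=(1-\eta)^a$, $L=(1+\eta)^b$, for integers $a,b\ge0$. Each $\theta\in\Theta_n$ lies between a grid point $\theta_-=(\omega_-,\lambda_-)$ and $\theta_+=((1-\eta)\omega_-,\lambda_-^{1+\eta})$. Thus $S_-\preceq S_\theta\preceq S_+$.

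The points $\theta_-$ belong to the set $\Theta_n$ defined with $\sqrt{\delta_n}$. Since $1/D\le\omega^dL^{-d/2}$, the sum of $1/D_-$ over these points tends to zero. By (S.10) and Chebyshev's inequality, the required convergence holds uniformly on the grid.

**Step 3: between grid points.** Let $\mathbf e=(\sigma(x_i)\epsilon_i)_i$ and $B=S_+-S_-$, so that $\operatorname{tr}B\le\kappa D_-$. The forms $\mathbf e^\top B\mathbf e$ and $\mathbf e^\top S_+\mathbf e$ have conditional variances $O(D_-)$. By the same summability, with probability tending to one,
$$\mathbf e^\top B\mathbf e\le C\kappa D_-,\qquad\mathbf e^\top S_+\mathbf e\le CD_-\tag{S.11}$$
at all of these grid points. Since $0\preceq S_\theta-S_-\preceq B\preceq1$, we get $|(S_\theta-S_-)\mathbf e|^2\le C\kappa D_-$. Now
$$Z_\theta(x_j)=c_jZ_{\theta_-}(x_j)+\frac{\{(S_\theta-S_-)\mathbf e\}_j}{\sigma(x_j)\sqrt{(S_\theta)_{jj}}},\qquad0\le1-c_j\le\frac{B_{jj}}{(S_-)_{jj}},$$
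where $c_j^2=(S_-)_{jj}/(S_\theta)_{jj}$. Also $|u(cz)-u(z)|\le C(1-c)$ for $0\le c\le1$. By (S.7) and the Cauchy–Schwarz inequality, $|\bar u_\theta-\bar u_{\theta_-}|\le C\sqrt\kappa$. The two conditional means differ by $o_p(1)$, by Lemma 5. Letting $\kappa\to0$ proves the theorem for $\mu_n$.

**Step 4: new points.** Let $r=\hat g-g^\star$. By (S.11), $\lambda\|r\|_\omega^2\le\|r\|_\lambda^2=\mathbf e^\top S\mathbf e/n\le CD/n$. By Lemma 1, the cubes on which $\sup|r-Tr|^2>\lambda^2D/n$ have total volume $O(\lambda)$. Their union has vanishing $\mu$-measure, and by Lemma 3 vanishing $\mu_n$-measure.

Put $\tilde Z=\sqrt n\,Tr/(\sigma\sqrt p)$. By (S.8) and Proposition 1(ii), $|\tilde Z-Z|=o(1)(1+|Z|)$ outside a set that is arbitrarily small under both measures, uniformly on $\Theta_n$. The sets $\{\sqrt n\,Tr\le z\sigma\sqrt p\}$, for $z\in\mathbb R$, belong to $\mathcal C_n$. Lemma 3 therefore transfers the result from $\mu_n$ to $\mu$. ∎

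### S6. Proofs of Theorems 5 and 6

**Theorem 5.** For fixed $\omega$ we have $\sup|g'|\le C\|g\|_\omega$. Averaging over the design points within distance $r$ of $x_0$ gives
$$\frac{v(x_0)}n\le\frac2{n\mu_n[x_0-r,x_0+r]}+\frac{Cr^2}{n\lambda}.$$
Since $r$ is arbitrary, $v=v(x_0)$ is $o_p(n)$, and Theorem 2 applies.

Let $w=W(\cdot,x_0)$. By (S.5), $\lambda\|w\|_\omega^2=v-\|w\|_n^2=o_p(v)$. The reproducing property gives
$$g_0(x_0)-g^\star(x_0)=\lambda\langle g_0,w\rangle_\omega.$$
So the squared bias is $o_p(v/n)$, uniformly on balls. This proves the normal limit and the formula for the maximal risk.

For the lower bound, consider $g_t=tw/\sqrt{nv}$. Its squared $\mathcal H_\omega$ norm is $t^2o_p(1)$. So it lies in the ball for all $|t|\le t_n$, where $t_n\to\infty$ in probability. By (S.5), the Fisher information for $t$ tends to $\sigma^{-2}(x_0)$. The minimax risk for a bounded normal mean tends to the variance as the bound grows. Since $g_t(x_0)=t\sqrt{v/n}$, the result follows. ∎

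**Theorem 6.** The function $g^\star$ minimizes $\|g-g_0\|_n^2+\lambda\|g\|_\omega^2$. We claim that, uniformly over the stated parameters,
$$\|g^\star-g_0\|_n^2+\lambda\|g^\star\|_\omega^2=o_p(D/n).\tag{S.12}$$
In case (a), take $g=g_0$. The criterion is then $O(1/n)$, and $D\to\infty$.

In case (b), let $N_n^d=cn^{d/(2s+d)}$, and choose $\gamma$ with $5\gamma<d/(2s+d)$. Let $F$ be the part of $g_0$ with spectrum in $[-\beta N_n,\beta N_n]^d$. It does not depend on $\theta$, and
$$E\|g_0-F\|_n^2\le\|f\|_\infty\|g_0-F\|_2^2=o(N_n^{-2s}).$$
Lemma 2(b), with $p>s$, gives a function $g$ with
$$\|g-F\|_n^2+\lambda\|g\|_\omega^2\le C(N_n^{-2p}+n^{-1+5\gamma})=o(N_n^{-2s}).$$
Since $N_n^{-2s}=O(D/n)$, this proves (S.12).

By (S.12), for each $\kappa>0$ the set $\{|g^\star-g_0|>\kappa\sqrt{D/n}\}$ has vanishing $\mu_n$-measure. Replace $g^\star$ by $Tg^\star$, as in Step 4 of S5, and apply Lemma 3. The set then has vanishing $\mu$-measure as well. By Proposition 1(ii), the standardized bias tends to zero in both measures, uniformly in $\theta$. Theorem 4 completes the proof. ∎

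## References

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38**, 1227–1248.

Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.* **265**, 441–484.

de Branges, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.

Donnelly, H. and Fefferman, C. (1988). Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* **93**, 161–183.

Dunford, N. and Schwartz, J. T. (1963). *Linear Operators, Part II*. Interscience.

Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* **7**, 1–42.

Eichinger, B., Lukić, M. and Simanek, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

Eichinger, B., Lukić, M. and Woracek, H. (2024). Necessary and sufficient conditions for universality limits. arXiv:2409.18045.

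Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* **106**, 92–117.

Hadji, A. and Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* **9**, 185–230.

Hou, Y. and Li, Y. (2026). Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Lin, H. and Reimherr, M. (2025). Fixed-Gaussian spectral algorithms: minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870.

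Lin, Y. and Brown, L. D. (2004). Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. *Ann. Statist.* **32**, 1723–1743.

Lubinsky, D. S. (2012). Bulk universality holds in measure for compactly supported measures. *J. Anal. Math.* **116**, 219–253.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83**, 1134–1143.

Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898–916.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.

Sollich, P. and Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems* **17**.

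Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* **52**, 4635–4643.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45**, 133–150.

Zeng, X. and Xia, Y. (2019). Asymptotic distribution for regression in a symmetric periodic Gaussian kernel Hilbert space. *Statistica Sinica* **29**, 1007–1024.
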